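# Dictionary selection without a candidate set: a random basis is optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Dictionary selection has constant-factor approximation algorithms for arbitrary data, provided that the competitor is drawn from a given well-conditioned candidate set. We show that this proviso cannot be removed. Under the Exponential Time Hypothesis, every polynomial-time algorithm fails to find even one non-Gaussian direction on some data sets in $\mathbb R^d$ that are $o(d)$-sparse in an orthonormal basis, up to a vanishing residual. At sparsity $\theta d$, this determines the optimal approximation ratio for learning an orthonormal basis under individual, average, and block sparsity. In all three cases the optimal ratio is attained without looking at the data.

## 1 Introduction

Sparse coding describes each data point by a few atoms of a shared dictionary. In *dictionary learning*, the atoms are arbitrary unit vectors, and the standard recovery guarantees assume a random model for the coefficients [3, 5, 23, 24]. In *dictionary selection* [17, 11], the atoms come from a finite candidate set $V$, and the guarantees hold for all data.

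The two problems share an objective. For data points $\mathbf y_1,\dots,\mathbf y_T\in\mathbb R^d$ and a set $Z$ of atoms, let $f_t(Z)$ be the squared length of the projection of $\mathbf y_t$ onto the span of $Z$. This is the $\ell^2$-utility. At sparsity $s$, the fraction of variance explained by a dictionary $X$ is
$$
h(X)=\frac{\sum_{t}\max_{Z_t\subseteq X,\ |Z_t|\le s}f_t(Z_t)}{\sum_t\|\mathbf y_t\|^2}. \tag{1}
$$

Fujii and Soma [13] showed that Replacement OMP selects $k$ atoms with approximation ratio $\kappa^{-2}(1-e^{-\kappa})$, where $\kappa$ is a restricted condition number of $V$. They also obtained constant ratios for block and average sparsity. They point to the absence of a data model as an advantage of selection, and their algorithm performs about as well as standard learning heuristics in experiments.

Their guarantee compares the output only with dictionaries inside $V$. A much stronger result would compare it with every well-conditioned dictionary in $\mathbb R^d$. One might try to build $V$ from the data, or let each greedy step search the unit sphere. We prove that this fails even against an orthonormal competitor, for which $\kappa=1$ and sparse coding amounts to sorting.

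### 1.1 Our contribution

Let $\delta_d=2^{-(\log_2 d)^{1/5}}$. Our main result (Theorem 4.1) is that, under the Exponential Time Hypothesis (ETH), polynomial time does not suffice to distinguish two kinds of data:

- Some orthonormal basis explains a $1-\delta_d$ fraction of the variance at sparsity $\delta_d d$.
- Every one-dimensional projection is nearly Gaussian.

It follows that an efficiently constructed candidate set may contain no well-conditioned dictionary of comparable size that explains more than a $\delta_d^{\Omega(1)}$ fraction of the variance (Theorem 4.4).

**Generalized sparsity constraints.** At sparsity $\theta d$ we obtain exact thresholds, shown in Table 1. Here $\Gamma(\theta)$ is the part of the variance of a standard Gaussian carried by its two-sided tail of probability $\theta$. For example, $\Gamma(0.1)\approx0.44$ and $\Gamma(0.01)\approx0.08$.

*Table 1: Polynomial-time approximation ratios. The first row is from [13].*

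| Competitor | Constraint | Achievable | Impossible under ETH |
|---|---|---|---|
| best $k$ atoms of $V$ | $p$-replacement sparse | $\kappa^{-2}(1-e^{-\kappa k/p})$ | not studied here |
| best orthonormal basis | individual or average, $s=\theta d$ | $\Gamma(\theta)-o(1)$, random basis | $\Gamma(\theta)+\varepsilon$ |
| best orthonormal basis | block, $s=\theta d$ | $\theta-o(1)$, any basis | $\theta+\varepsilon$ |
| best orthonormal basis | individual, $s=\delta_d d$ | $(1-o(1))\delta_d$, any basis | $\delta_d^{\,c}$ for some $c>0$ |

**Online extension.** The same value $\Gamma(\theta)$ is the threshold for approximate regret against the best orthonormal basis (Section 5).

### 1.2 Related work

Tillmann [25] proved that minimizing the number of nonzero coefficients in an exact factorization is NP-hard and hard to approximate, and left the noise-tolerant version open. Razaviyayn, Tseng, and Luo [21] proved that minimizing the residual to inverse-polynomial accuracy is NP-hard. Neither result excludes an algorithm that comes within one percent of the optimal explained variance. Hardness results for sparse regression [20, 18] concern coding in a known dictionary, which is trivial for an orthonormal basis.

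Dexter et al. [12] gave an approximation scheme for a fixed number of atoms. The closest work is that of Bhaskara and Tai [7]. Against a competitor with bounded coefficients, their greedy algorithm achieves additive error $\varepsilon$ with $O(ks^2/\varepsilon^5)$ atoms and sparsity $O(s^2/\varepsilon^4)$. This is useful when $s\ll\sqrt d$. They also give evidence that their greedy subproblem is hard, by relating it to hypercontractive norms. We know of no earlier worst-case lower bound with a constant gap in explained variance for data that are nearly sparse in an orthonormal basis.

Our proof borrows from two areas. From the study of unentangled quantum proofs we take birthday-paradox reductions [1], the product test [14, 22], and the passage from rank-one matrices to moments, followed by tensoring [4]. From cryptography we take bivariate secret sharing [6], proofs made of pairwise consistent views [16], and masked linear-combination tests [2]. Broadbent and Grilo [8] earlier used locally simulatable proofs in a hardness reduction. The reductions in [4, 14] hide a single vector. Our main task is to hide a complete orthonormal basis.

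**Organization.** Section 2 fixes notation and Section 3 defines the problems. Section 4 states the lower bounds and Section 5 treats the online setting. The proofs are in the appendices.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. An atom is a unit vector, which an algorithm may specify by a nonzero rational multiple. The matrix with column set $Z$ is $\mathbf A_Z$, and $\sigma_{\min}(X,s)$ is the minimum of $\|\mathbf A_X\mathbf w\|$ over $s$-sparse unit vectors $\mathbf w$.

We write $\mathbf y$ for a uniformly random data point. A random vector or data set is *isotropic* if $\mathbf E\,\mathbf y\mathbf y^\top=\mathbf I$. The *normalized sum* of $L$ vectors is their sum divided by $\sqrt L$. The distance $W_2$ between two random variables is their least $L^2$ distance over all couplings.

Let $g$ be a standard Gaussian, and define
$$
\Gamma(\theta)=\int_0^\infty\min\{\theta,\Pr(g^2>\tau)\}\,d\tau .
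$$
This function is continuous, nondecreasing, and concave. It equals $\mathbf E[g^2\mathbf 1\{|g|>z\}]$ when $\Pr(|g|>z)=\theta$, so $\Gamma(\theta)\sim2\theta\ln(1/\theta)$ as $\theta\to0$.

### 2.1 The Exponential Time Hypothesis

ETH asserts that 3-SAT on $N$ variables needs time $2^{\Omega(N)}$. Call a CNF formula *sparse* if each clause has at most three variables and each variable occurs at most three times. By the sparsification lemma [15] and the usual replacement of a variable by a cycle of copies, ETH excludes $2^{o(N)}$-time algorithms for sparse formulas. *Randomized ETH* is the same assumption for bounded-error algorithms.

## 3 Learning with generalized sparsity constraints

As in [13], the supports $(Z_1,\dots,Z_T)$ in (1) may be constrained jointly. We consider three constraints with parameter $s$.

**Example 3.1 (individual sparsity).** Each support satisfies $|Z_t|\le s$.

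**Example 3.2 (average sparsity [10]).** The supports satisfy $\sum_t|Z_t|\le sT$ and $|Z_t|\le s_t$, for given caps $s_t\ge s$.

**Example 3.3 (block sparsity [17]).** The data are partitioned into blocks, and each block uses at most $s$ atoms in total.

*Orthonormal dictionary learning* asks for an orthonormal basis $X$ of $\mathbb R^d$ maximizing $h(X)$. A *generator* is a polynomial-time algorithm that maps a data set to a list $V$ of atoms. Every polynomial-time learning algorithm is a generator.

**Definition 3.4.** A data set is *compressible* if it is isotropic and some orthonormal basis $X^*$ has $h(X^*)\ge1-\delta_d$ under individual sparsity $\lfloor\delta_d d\rfloor$.

Throughout, $\beta\in(0,1/2]$ is the absolute constant of Lemma B.4.

**Definition 3.5.** An atom $\mathbf a$ is *$(\varepsilon,C)$-Gaussian* for an isotropic data set if
$$
W_2(\langle\mathbf a,\mathbf y\rangle,g)\le\varepsilon\qquad\text{and}\qquad\mathbf E|\langle\mathbf a,\mathbf y\rangle|^{2+2\beta}\le C.
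$$

## 4 Lower bounds

### 4.1 Finding one useful atom

**Theorem 4.1.** *Assume ETH. For every $\varepsilon>0$ there is $C\ge1$ such that the following holds for every $d_*$. No polynomial-time algorithm, given rational isotropic data of dimension $d\ge d_*$, distinguishes between the following cases:*

1. *The data set is compressible.*
2. *Every atom in $\mathbb R^d$ is $(\varepsilon,C)$-Gaussian.*

The proof is in Appendix B. Its main difficulty is that the reduction must write down a space spanned by hidden solutions without knowing any solution.

We first encode a formula as a graph. If the formula is satisfiable, the small cliques, which can be listed, are partitioned exactly by large cliques that encode a solution. The small cliques span a space of matrices. For a satisfiable formula, this space has an orthonormal basis of nearly rank-one matrices. For an unsatisfiable formula, it contains no nearly rank-one matrix. Finally, we turn this difference into a gap between sparse and Gaussian projections.

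Since a given atom can be tested, the search problem is also hard. The remaining results of this section are proved in Appendix C.

**Corollary 4.2.** *Assume ETH. For every $\varepsilon>0$ there is $C\ge 1$ with the following property. For every generator, there are compressible data sets of arbitrarily large dimension on which all generated atoms are $(\varepsilon,C)$-Gaussian.*

### 4.2 Data-dependent candidate sets

**Lemma 4.3.** *Let $X$ consist of $k$ atoms, all $(\varepsilon,C)$-Gaussian. Let $Z_t\subseteq X$ satisfy $\sum_t|Z_t|\le sT$ and $\mathbf A_{Z_t}^\top\mathbf A_{Z_t}\succeq m\mathbf I$ with $m>0$. Then*
$$
\frac{\sum_tf_t(Z_t)}{\sum_t\|\mathbf y_t\|^2}\le\frac{k}{md}\min\left\{\Gamma(s/k)+2\varepsilon,\ C(s/k)^{\beta/2}\right\}.
$$

**Theorem 4.4.** *Assume ETH, and let $c=\beta/16$. For every generator, there are compressible data sets of arbitrarily large dimension on which its output $V$ has the following property. Under individual sparsity $s=\lfloor\sqrt{\delta_d}\,d\rfloor$, every $X\subseteq V$ with*
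$$
|X|\le\delta_d^{-c}d\qquad\text{and}\qquad\sigma_{\min}^2(X,s)\ge\delta_d^{\,c}
$$
*satisfies $h(X)\le\delta_d^{\,c}$.*

Thus even exhaustive selection from $V$ fails, although it may use more atoms and larger supports than $X^*$. For the $\ell^2$-utility, the condition number in [13] is at least $\sigma_{\min}^{-2}(V,s)$. The conditioning requirement therefore holds for large $d$ whenever the guarantee of [13] is a positive constant.

**Remark 4.5.** Conditioning can be replaced by the bound $\sum_t\|\mathbf w_t\|^2\le\delta_d^{-c}\sum_t\|\mathbf y_t\|^2$ on the coefficient vectors. The explained fraction is then $O(\delta_d^{\,c})$. Our results do not cover ill-conditioned dictionaries used with unbounded coefficients.

### 4.3 The optimal ratio

**Theorem 4.6.** *Fix $\theta\in(0,1)$, and consider orthonormal dictionary learning with $s=\lfloor\theta d\rfloor$.*

1. *Under individual or average sparsity, a uniformly random basis satisfies $\mathbf E\,h(X)\ge\Gamma(s/d)-4/\sqrt d$. Under block sparsity, every basis satisfies $h(X)\ge s/d$.*
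2. *Assume ETH, and let $\varepsilon>0$. No polynomial-time algorithm achieves ratio $\Gamma(\theta)+\varepsilon$ under individual or average sparsity, or ratio $\theta+\varepsilon$ under block sparsity. This holds even when the optimum is promised to be at least $1-\delta_d$.*

**Remark 4.7.** The reduction is deterministic, so Theorem 4.1 holds for bounded-error algorithms under randomized ETH. Part 2 then holds for expected ratios too. Indeed, $h\le1$, so a constant advantage in expectation gives a constant advantage with constant probability, and the algorithm can be repeated.

## 5 Extensions to the online setting

Consider the online game of [13] without a candidate set. In round $t$, the player picks an orthonormal basis $X_t$ and then sees $\mathbf y_t$ with $\|\mathbf y_t\|\le1$. The gain $\mathrm{gain}_t(X_t)$ is the sum of the $s=\lfloor\theta d\rfloor$ largest squared coordinates of $\mathbf y_t$ in that basis. Define
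$$
\mathrm{regret}_\alpha(T)=\alpha\max_X\sum_{t=1}^T\mathrm{gain}_t(X)-\mathbf E\sum_{t=1}^T\mathrm{gain}_t(X_t),
$$
where $X$ ranges over orthonormal bases. By Theorem 4.6, playing random bases gives nonpositive regret for $\alpha=\Gamma(\theta)-o(1)$. Appendix D shows that feedback does not improve this constant.

**Theorem 5.1.** *Assume randomized ETH, and fix $\alpha>\Gamma(\theta)$ and $c'>0$. No polynomial-time player guarantees $\mathrm{regret}_\alpha(T)\le\mathrm{poly}(d)\,T^{1-c'}$.*

## A Miscellaneous facts

We use three published theorems.

**Fact A.1 (product test [22, Theorem 15]).** Let $\mathbf u\in\mathbb C^{n_1}\otimes\dots\otimes\mathbb C^{n_\ell}$ be a unit vector. On the tensor square of this space, let $\Pi$ be the orthogonal projection onto the vectors that are invariant, for each $j$, under exchanging the two copies of the $j$th factor. Then some unit vector $\mathbf v=\mathbf v_1\otimes\dots\otimes\mathbf v_\ell$ satisfies
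$$
\|\Pi(\mathbf u\otimes\mathbf u)\|^2\le\tfrac23+\tfrac13|\langle\mathbf u,\mathbf v\rangle|^4.
$$

**Fact A.2 (Kerdock bases [9]).** Let $b\ge4$ be a power of four. There are $b/2$ orthonormal bases of $\mathbb R^b$, with all entries $\pm b^{-1/2}$, such that vectors from different bases have inner product $\pm b^{-1/2}$.

**Fact A.3 (Motzkin–Straus [19]).** In a graph with clique number $\omega$, two independent samples from any distribution on the vertices are equal or nonadjacent with probability at least $1/\omega$.

We also use limited independence. The values of a uniformly random polynomial of degree less than $j$ over $\mathbb F_{2^e}$ are $j$-wise independent uniform $e$-bit strings, generated from $je$ random bits. If the signs $\varsigma_i$ are 4-wise independent and uniform, then $\sum_ic_i\varsigma_i$ has second moment $\|\mathbf c\|^2$ and fourth moment at most $3\|\mathbf c\|^4$.

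**Lemma A.4.** *Fix $j\in\{1,2\}$, $q>2$, and $C$. Let $\mathbf x$ range over centered isotropic random vectors in $\mathbb R^j$ with $\mathbf E\|\mathbf x\|^q\le C$. Let $\mathbf s_L$ be the normalized sum of $L$ independent copies of $\mathbf x$, and let $\mathbf g$ be a standard Gaussian vector. As $L\to\infty$, the following hold uniformly in $\mathbf x$.*

1. *$W_2(\mathbf s_L,\mathbf g)\to0$.*
2. *If $q=4$, then $\mathbf E\,\phi(\mathbf s_L)\to\mathbf E\,\phi(\mathbf g)$ for each continuous $\phi$ of at most cubic growth.*

*Proof.* It suffices to prove convergence when $\mathbf x$ depends arbitrarily on $L$. Lyapunov's theorem for triangular arrays, applied to each linear functional, gives convergence in distribution. The second moments equal those of $\mathbf g$, so convergence in $W_2$ follows [26, Theorem 6.9]. If $q=4$, then $\mathbf E\|\mathbf s_L\|^4$ is bounded, so $\phi(\mathbf s_L)$ is uniformly integrable. ∎

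**Lemma A.5.** *Let $q\ge2$, and let $\mathbf x,\mathbf x'$ be independent. Suppose their projections onto unit vectors have $q$th absolute moments at most $K$ and $K'$, respectively. Then those of $\mathbf x\otimes\mathbf x'$ are at most $KK'$.*

*Proof.* Let $\mathbf M$ have rows $\mathbf m_i$ and unit Frobenius norm. Conditioning on $\mathbf x'$ and then using the triangle inequality in $L^{q/2}$ gives
$$
\mathbf E|\mathbf x^\top\mathbf M\mathbf x'|^q\le K\,\mathbf E\Big(\sum_i\langle\mathbf m_i,\mathbf x'\rangle^2\Big)^{q/2}\le KK'\Big(\sum_i\|\mathbf m_i\|^2\Big)^{q/2}=KK'.\qquad∎
$$

## B Proofs for the reduction

Fix a sparse formula with $N$ variables and no empty clause, where $N$ is large.

### B.1 From a formula to a symmetric table

**Lemma B.1.** *In polynomial time one can construct a set $H$ of size $D=\Theta(\sqrt N)$ and integer polynomials $P_{\zeta,l}$ $(\zeta\in H,\ l\in[D])$, of degree at most three in variables indexed by $H$, with the following property. For every field $\mathbb F$, the formula is satisfiable if and only if some symmetric $w\colon H\times H\to\mathbb F$ satisfies*
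$$
P_{\zeta,l}(w(\zeta,\cdot))=0\qquad\text{for all }\zeta,l. \tag{2}
$$

*Proof.* Each variable shares a clause with at most six others. Color the variables with seven colors so that variables sharing a clause differ in color. Split the color classes into $\Theta(\sqrt N)$ *variable groups* of size at most $\lceil\sqrt N\rceil$.

Each clause touches a common variable group with at most $9\lceil\sqrt N\rceil$ other clauses. Greedy coloring therefore gives $O(\sqrt N)$ *clause groups*, within which no two clauses touch the same variable group. Let $H$ be the set of all groups.

For a variable group $\zeta$ and a clause group $\zeta'$, there is at most one occurrence of a variable of $\zeta$ in a clause of $\zeta'$. The entry $w(\zeta,\zeta')=w(\zeta',\zeta)$ represents this occurrence. Each row thus contains at most $D$ occurrences.

In the row of a variable group, equate consecutive occurrences of each variable. In the row of a clause group, impose $\prod_i(z_i-e_i)=0$ for each clause, where the $z_i$ are its occurrences and $e_i\in\{0,1\}$ are their satisfying values. Pad each row to $D$ equations with zero polynomials.

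A satisfying assignment solves (2). Conversely, a solution gives each occurring variable one value in $\mathbb F$, and every clause contains a variable with its satisfying value. The remaining variables can be given arbitrary Boolean values. ∎

### B.2 From the table to a graph

**Lemma B.2.** *In time $2^{O(\sqrt N\log N)}$ one can construct an even integer $\ell=\Theta(N^{1/4})$, a power of four $b\ge\ell^2$, and a graph whose vertices are partitioned into $U_1,\dots,U_\ell$, with the following properties.*

1. *If the formula is satisfiable, there is a family $\mathcal K$ of cliques, each with exactly $b$ vertices in every $U_j$, such that every clique of size $2\ell$ lies in exactly one member of $\mathcal K$.*
2. *If it is unsatisfiable, there is no clique of size $\ell^2$.*

*Proof.* Let $\ell$ be the least even integer with $\ell\ge2\sqrt D+8$, and put $\Delta=D+2\ell$. Then $4\Delta\le\ell^2$. Let $b$ be the least power of four with $b\ge\ell^2$. Take a prime field $\mathbb F$ of size $\Theta(D+\ell b)$ containing disjoint sets $H,I_1,\dots,I_\ell$, where $|I_j|=b$. Put $I=\bigcup_jI_j$.

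By interpolation, choose $P_l(x,\cdot)$ of degree less than $D$ in $x$, and at most three in the other variables, with $P_l(\zeta,\cdot)=P_{\zeta,l}$ for $\zeta\in H$. Let $\mathcal C$ be the space of univariate polynomials of degree less than $4\Delta$ that vanish on $H$.

For a symmetric polynomial $F(x,z)$ of degree less than $\Delta$ in each variable, define
$$
P_l^F(x)=P_l\big(x,(F(x,\zeta))_{\zeta\in H}\big).
$$
Its degree is less than $4\Delta$. Hence $F|_{H\times H}$ solves (2) if and only if $P_l^F\in\mathcal C$ for all $l$.

*The graph.* A vertex is a tuple $(i,f,p,q)$ such that:

- $i\in I$, $q\in\mathcal C$, and $f,p$ are univariate polynomials of degree less than $\Delta$;
- the coefficient of $z^{2\ell+l-1}$ in $p(z)$ is $P_l(i,f|_H)$ for each $l\in[D]$;
- $p(i)=q(i)$.

We call $i$ the *position* of the vertex, and put the vertex in $U_j$ when $i\in I_j$. Two vertices $(i,f,p,q)$ and $(i',f',p',q')$ are adjacent if
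$$
i\ne i',\qquad f(i')=f'(i),\qquad p(i')=q'(i),\qquad p'(i)=q(i').
$$
There are at most $|\mathbb F|^{6\Delta+1}=2^{O(\sqrt N\log N)}$ vertices. A clique has the form $\{(i,f_i,p_i,q_i):i\in S\}$, where
$$
f_i(j)=f_j(i)\quad\text{and}\quad p_i(j)=q_j(i)\qquad\text{for all }i,j\in S. \tag{3}
$$

*Part 1.* Fix a solution $w$ of (2). A *certificate* is a pair $(F,\Phi)$ with the following properties. The polynomial $F$ is as above and extends $w$. The polynomial $\Phi(x,z)=\sum_{e<\Delta}\Phi_e(x)z^e$ has all $\Phi_e\in\mathcal C$, and $\Phi_{2\ell+l-1}=P_l^F$ for $l\in[D]$.

Each certificate defines the clique
$$
\big\{(i,F(i,\cdot),\Phi(i,\cdot),\Phi(\cdot,i)):i\in I\big\}.
$$
Let $\mathcal K$ consist of these cliques. We show that a clique with position set $S$ of size $2\ell$ extends to exactly one certificate.

By (3), the table $w$ and the polynomials $f_i$ $(i\in S)$ prescribe a symmetric table on $(H\cup S)^2$. Since $|H\cup S|=\Delta$, this table has a unique interpolant $F$. It is symmetric, and $F(i,\cdot)=f_i$ for $i\in S$.

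This determines $\Phi_e$ for $e\ge2\ell$, and these polynomials lie in $\mathcal C$ because $w$ solves (2). The equations $\Phi(\cdot,j)=q_j$ $(j\in S)$ then form an invertible Vandermonde system for $\Phi_0,\dots,\Phi_{2\ell-1}$. Its right-hand sides lie in $\mathcal C$, so its unique solution does too.

Finally, for $i\in S$, the polynomial $\Phi(i,\cdot)-p_i$ has degree less than $2\ell$. It vanishes on $S$ by (3), so it is zero.

*Part 2.* Suppose that a clique has a position set $S$ of size $4\Delta$. Choose $S_0\subseteq S$ of size $\Delta$, and let $F$ interpolate the symmetric table $(f_i(j))_{i,j\in S_0}$. Then $F(j,\cdot)=f_j$ for $j\in S_0$. For $i\in S$ and $j\in S_0$, we get $f_i(j)=f_j(i)=F(i,j)$. Hence $f_i=F(i,\cdot)$ for all $i\in S$.

Let $\Phi(x,z)$ have degree less than $\Delta$ in $z$ and satisfy $\Phi(\cdot,j)=q_j$ for $j\in S_0$. Its coefficients $\Phi_e$ lie in $\mathcal C$. For $i\in S$, the polynomials $\Phi(i,\cdot)$ and $p_i$ agree on $S_0$ by (3), so they are equal.

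Comparing coefficients shows that $\Phi_{2\ell+l-1}$ and $P_l^F$ agree at the $4\Delta$ points of $S$. Thus $P_l^F=\Phi_{2\ell+l-1}\in\mathcal C$ for all $l$, and the formula is satisfiable. ∎

### B.3 From the graph to a space of matrices

**Lemma B.3.** *In time $2^{O(N^{3/4}\log N)}$ one can construct a rational orthonormal basis of a space $\mathcal W$ of symmetric matrices with the following properties.*

1. *If the formula is satisfiable, then $\dim\mathcal W\ge2$. Moreover, $\mathcal W$ has an orthonormal basis in which every element $\mathbf M$ satisfies $\|\mathbf M-\mathbf u\mathbf u^\top\|_F^2\le2/\ell$ for some unit vector $\mathbf u$.*
2. *If it is unsatisfiable, then $\|\mathbf M\|_{\mathrm{op}}^2\le0.99\|\mathbf M\|_F^2$ for all $\mathbf M\in\mathcal W$.*

*Proof.* Index rows and columns by $\Xi=U_1\times\dots\times U_\ell$, which has size $2^{O(N^{3/4}\log N)}$. Call a clique $S$ *balanced* if it has exactly two vertices in each $U_j$. Let $\mathbf B_S$ have entry $2^{-\ell/2}$ at the $2^\ell$ pairs $(\xi,\xi')$ with $\{\xi_j,\xi_j'\}=S\cap U_j$ for all $j$, and zero elsewhere. These matrices are rational, symmetric, and orthonormal. Let $\mathcal W$ be their span.

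*Part 1.* By Lemma B.2, $\mathcal W$ is the orthogonal sum over $K\in\mathcal K$ of the spaces $\operatorname{span}\{\mathbf B_S:S\subseteq K\}$. Each summand is a copy of $\mathcal S^{\otimes\ell}$, where $\mathcal S$ is the space of symmetric $b\times b$ matrices with zero diagonal.

Take a basis $\mathbf v_1,\dots,\mathbf v_b$ from Fact A.2. The map $\mathbf x\mapsto\sum_ix_i\mathbf v_i\mathbf v_i^\top$ embeds the hyperplane $\sum_ix_i=0$ isometrically in $\mathcal S$. Images coming from different bases are orthogonal, because their inner products have the form $\sum_{i,j}x_ix_j'/b=0$. Their dimensions sum to $b(b-1)/2=\dim\mathcal S$.

The vectors
$$
\mathbf x^{(i)}=\mathbf e_i-\frac{\mathbf 1+\sqrt b\,\mathbf e_b}{b+\sqrt b}\qquad(i\in[b-1])
$$
form an orthonormal basis of the hyperplane, and $x^{(i)}_i\ge1-1/b$. So $\mathcal S$ has an orthonormal basis in which each element has inner product at least $1-1/b$ with some $\mathbf v\mathbf v^\top$, where $\|\mathbf v\|=1$.

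Taking tensor products gives an orthonormal basis of each summand. Each of its elements satisfies $\langle\mathbf M,\mathbf u\mathbf u^\top\rangle\ge(1-1/b)^\ell\ge1-1/\ell$ for some unit $\mathbf u$, as required.

*Part 2.* Suppose that $\mathbf M\in\mathcal W$ and $\mathbf u\in\mathbb R^\Xi$ have unit norm and $\langle\mathbf M,\mathbf u\otimes\mathbf u\rangle^2>0.99$. Since $\Pi\mathbf M=\mathbf M$, Fact A.1 gives a unit product vector $\mathbf v$ with $|\langle\mathbf u,\mathbf v\rangle|^4\ge0.97$.

Call $(\xi,\xi')$ *bad* if it does not list a balanced clique. The matrix $\mathbf M$ vanishes on bad pairs, so the restriction of $\mathbf u\otimes\mathbf u$ to them has norm at most $0.1$. The component of $\mathbf v\otimes\mathbf v$ orthogonal to $\mathbf u\otimes\mathbf u$ has norm at most $\sqrt{0.03}$.

Normalize the factors of $\mathbf v$, and let $\mu_j$ be the distribution on $U_j$ given by the squared moduli of the entries of $\mathbf v_j$. Draw all $\xi_j,\xi_j'\sim\mu_j$ independently. Then
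$$
\Pr\big((\xi,\xi')\text{ is bad}\big)\le(0.1+\sqrt{0.03})^2<0.08. \tag{4}
$$

Say that two vertices *conflict* if they are equal or nonadjacent. Put $\mu=\sum_j\mu_j$. Call a vertex *heavy* if the vertices conflicting with it have $\mu$-mass greater than one, and *light* otherwise.

A fixed heavy vertex conflicts with some $\xi_j'$ with probability at least $1-1/e>1/2$. By (4), $\xi$ contains a heavy vertex with probability less than $0.16$. This probability is at least $1-e^{-\mu(\text{heavy})}$, so the light vertices have mass at least $\ell-1$.

Let $Y$ count the pairs $(i,j)\in[\ell]^2$ for which $\xi_i$ and $\xi_j'$ are light and conflict. Put $\lambda=\mathbf EY$. The terms of $\mathbf EY^2$ fall into three classes:

- Identical index pairs contribute $\lambda$.
- Pairs differing in both indices contribute at most $\lambda^2$, by independence.
- Pairs sharing only their first index contribute at most $\lambda$, because the shared vertex is light. The same holds for the second index.

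Therefore
$$
0.08>\Pr(Y>0)\ge\frac{\lambda}{\lambda+3},
$$
which gives $\lambda<0.27$. Applying Fact A.3 to the normalized restriction of $\mu$ to the light vertices gives $\lambda\ge(\ell-1)^2/\omega$. Hence $\omega>\ell^2$, and the formula is satisfiable by Lemma B.2. ∎

### B.4 From rank to moments

For a perfect square $L_0$, let $\boldsymbol\gamma\in\mathbb R^\Xi$ be the normalized sum of $L_0$ independent copies of a 4-wise independent uniform sign vector. It is isotropic, rational, and generated from $O(L_0\log|\Xi|)$ random bits. Let $\boldsymbol\gamma'$ be an independent copy.

**Lemma B.4.** *There are absolute constants $\beta\in(0,1/2]$, $\eta>0$, $L_0$, $K_+>1$, and $K_->0$ with $K_+K_-<1$ such that the following hold whenever $\|\mathbf M\|_F=1$.*

1. *If $\|\mathbf M-\mathbf u\mathbf u^\top\|_F\le\eta$ for a unit vector $\mathbf u$, then $\mathbf E|\boldsymbol\gamma^\top\mathbf M\boldsymbol\gamma'|^{2-2\beta}\le K_-$.*
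2. *If $\|\mathbf M\|_{\mathrm{op}}^2\le0.99$, then $\mathbf E|\boldsymbol\gamma^\top\mathbf M\boldsymbol\gamma'|^{2+2\beta}\le K_+$.*

*Proof.* For independent standard Gaussians $g_1,g_2$, put
$$
G(\beta)=\mathbf E|g_1|^{2+2\beta},\qquad J(\beta)=\mathbf E(0.99g_1^2+0.01g_2^2)^{1+\beta}.
$$
Both functions equal one at zero. Strict convexity of $x\ln x$ gives $J'(0)<G'(0)$. Thus $G(\beta)J(\beta)G(-\beta)^2$ has derivative $J'(0)-G'(0)<0$ at zero.

Fix a rational $\beta\in(0,1/2]$ at which this product is less than one. Choose rationals $K_+>G(\beta)J(\beta)\ge1$ and $K_->G(-\beta)^2$ with $K_+K_-<1$. Below, $o(1)$ refers to $L_0\to\infty$. By Lemma A.4, it is uniform in the dimension and in all unit vectors involved.

For part 1, $\mathbf E|\langle\mathbf u,\boldsymbol\gamma\rangle\langle\mathbf u,\boldsymbol\gamma'\rangle|^{2-2\beta}=G(-\beta)^2+o(1)$. By isotropy, replacing $\mathbf u\mathbf u^\top$ by $\mathbf M$ changes the random variable by at most $\eta$ in $L^2$, and hence in $L^{2-2\beta}$. The claim follows for large $L_0$ and small $\eta$.

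For part 2, let $\lambda_i$ be the squared singular values of $\mathbf M$ and $\mathbf v_i$ its right singular vectors. Conditioning on $\boldsymbol\gamma'$ bounds the moment by
$$
(G(\beta)+o(1))\ \mathbf E\Big(\sum_i\lambda_i\langle\mathbf v_i,\boldsymbol\gamma'\rangle^2\Big)^{1+\beta}.
$$
The expectation is convex in $(\lambda_i)$. The vertices of the polytope $\{0\le\lambda_i\le0.99,\ \sum_i\lambda_i=1\}$ are the permutations of $(0.99,0.01,0,\dots,0)$. At each vertex the expectation is $J(\beta)+o(1)$. The claim follows for large $L_0$. ∎

### B.5 Proof of Theorem 4.1

Suppose that a polynomial-time distinguisher exists. We decide the formula in time $2^{o(N)}$. Construct $\mathcal W$, and answer "unsatisfiable" if $\dim\mathcal W<2$. Otherwise, build the data in four steps.

*Step 1: projection.* Let $\mathbf x_0$ have coordinates $\boldsymbol\gamma^\top\mathbf B_S\boldsymbol\gamma'$. This vector is isotropic. Its projections onto unit vectors are the variables $\boldsymbol\gamma^\top\mathbf M\boldsymbol\gamma'$ with $\mathbf M\in\mathcal W$ and $\|\mathbf M\|_F=1$.

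*Step 2: tensor power.* Let $r=\lceil N^{0.22}\rceil$, and let $\mathbf x_1$ be the tensor product of $r$ independent copies of $\mathbf x_0$. It is isotropic in dimension $d=(\dim\mathcal W)^r\ge2^r$. For large $N$, we have $d\ge d_*$ and $2/\ell\le\eta^2$.

In the satisfiable case, let $X^*$ be the $r$th tensor power of the basis in Lemma B.3(1). Lemmas B.3, B.4, and A.5 give
$$
\begin{aligned}
\mathbf E|\langle\mathbf a,\mathbf x_1\rangle|^{2-2\beta}&\le K_-^r&&\text{for all }\mathbf a\in X^*,\text{ if the formula is satisfiable},\\
\mathbf E|\langle\mathbf a,\mathbf x_1\rangle|^{2+2\beta}&\le K_+^r&&\text{for all unit }\mathbf a,\text{ if it is unsatisfiable}.
\end{aligned}
$$

*Step 3: a signed sum.* Let $R$ be a power of four with $K_+^{r/\beta}\le R\le4K_+^{r/\beta}$. Take pairwise independent copies $\mathbf x_1^{(1)},\dots,\mathbf x_1^{(R)}$ of $\mathbf x_1$. Independently of these, take 4-wise independent uniform signs $\varsigma_i$. The vector
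$$
\mathbf x_2=R^{-1/2}\sum_i\varsigma_i\mathbf x_1^{(i)}
$$
is centered and isotropic.

For a unit vector $\mathbf a$, put $Y_i=\langle\mathbf a,\mathbf x_1^{(i)}\rangle^2$ and $\bar Y=R^{-1}\sum_iY_i$. Given the copies, $\langle\mathbf a,\mathbf x_2\rangle$ has second moment $\bar Y$ and fourth moment at most $3\bar Y^2$.

In the satisfiable case, Jensen's inequality and subadditivity of $x^{1-\beta}$ give, for $\mathbf a\in X^*$,
$$
\mathbf E|\langle\mathbf a,\mathbf x_2\rangle|^{2-2\beta}\le\mathbf E\bar Y^{1-\beta}\le R^\beta K_-^r\le2(K_+K_-)^r. \tag{5}
$$

In the unsatisfiable case, subadditivity of $x^\beta$ gives
$$
\bar Y^{1+\beta}\le\frac1R\sum_iY_i\left[\Big(\frac{Y_i}{R}\Big)^\beta+\Big(\frac1R\sum_{j\ne i}Y_j\Big)^\beta\right].
$$
By pairwise independence and Jensen's inequality, the last power has conditional expectation at most one given $Y_i$. Hence, for every unit $\mathbf a$,
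$$
\mathbf E|\langle\mathbf a,\mathbf x_2\rangle|^{2+2\beta}\le3\,\mathbf E\bar Y^{1+\beta}\le3(R^{-\beta}K_+^r+1)\le6. \tag{6}
$$

*Step 4: an independent sum.* Let $\mathbf y$ be the normalized sum of $L_1$ independent copies of $\mathbf x_2$, where $L_1=L_1(\varepsilon)$ is a sufficiently large perfect square. Put $C=6L_1^{1+\beta}$. In the unsatisfiable case, (6), Lemma A.4, and the triangle inequality show that every atom is $(\varepsilon,C)$-Gaussian. In the satisfiable case, (5) gives
$$
\mathbf E|\langle\mathbf a,\mathbf y\rangle|\le\nu\quad\text{for all }\mathbf a\in X^*,\qquad\text{where }\nu=2^{-\Omega(r)}. \tag{7}
$$

The vector $\mathbf y$ is isotropic and rational. It is generated from $O(r\log|\Xi|)=O(N^{0.97}\log N)$ random bits, and $\log d$ obeys the same bound. The data set lists its values on all seeds, which takes time $2^{o(N)}$.

*A test on the norms.* In the unsatisfiable case, Jensen's inequality over the coordinates gives $\mathbf E(\|\mathbf y\|^2/d)^{1+\beta}\le C$. Compute this expectation to within $C/4$. If the result exceeds $3C/2$, answer "satisfiable". Otherwise
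$$
\mathbf E(\|\mathbf y\|^2/d)^{1+\beta}\le2C, \tag{8}
$$
and we call the distinguisher. It remains to show that (7) and (8) imply compressibility.

Let $\mathbf z$ be the coordinate vector of $\mathbf y$ in $X^*$. Delete its $\lfloor\delta_dd\rfloor$ entries of largest modulus, and write the norm of what remains as $\rho\sqrt d$. Each remaining entry has modulus at most $\|\mathbf z\|_1/(\delta_dd)$, so $\rho\le\|\mathbf z\|_1/(d\sqrt{\delta_d})$. By (7) and (8),
$$
\mathbf E\rho\le\nu/\sqrt{\delta_d},\qquad\mathbf E\rho^{2+2\beta}\le2C.
$$
Splitting according to whether $\rho\le\nu^{-1/2}$ gives
$$
\mathbf E\rho^2\le\sqrt{\nu/\delta_d}+2C\nu^\beta.
$$
For large $N$ we have $\log_2d\le N$, so $\delta_d\ge2^{-N^{0.2}}$, whereas $\nu=2^{-\Omega(N^{0.22})}$. Thus $\mathbf E\rho^2\le\delta_d$. Since $\mathbf E\|\mathbf y\|^2=d$, we conclude that $h(X^*)=1-\mathbf E\rho^2\ge1-\delta_d$.

The distinguisher therefore decides the formula in time $2^{o(N)}$, contradicting ETH. ∎

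## C Missing proofs for the lower bounds

### C.1 Proof of Corollary 4.2

Apply Theorem 4.1 with $\varepsilon/2$ to obtain a constant $C_0$, and put $C=2C_0$. On the real line, $W_2$ is the $L^2$ distance between quantile functions. Both quantities in Definition 3.5 can therefore be computed to any fixed accuracy in polynomial time. In particular, we can tell an $(\varepsilon/2,C_0)$-Gaussian atom from one that is not $(\varepsilon,C)$-Gaussian.

Suppose that a generator outputs an atom of the latter kind on every compressible data set of large dimension. Testing its atoms would then distinguish the two cases of Theorem 4.1. ∎

### C.2 Proof of Lemma 4.3

The conditioning assumption gives $f_t(Z_t)\le m^{-1}\sum_{\mathbf a\in Z_t}\langle\mathbf a,\mathbf y_t\rangle^2$. For uniformly random $t$, let $\chi_{\mathbf a}$ indicate that $\mathbf a\in Z_t$, and put $\theta_{\mathbf a}=\mathbf E\chi_{\mathbf a}$. Then $\sum_{\mathbf a}\theta_{\mathbf a}\le s$.

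Couple $\langle\mathbf a,\mathbf y\rangle$ with $g$ at $L^2$ distance at most $\varepsilon$. Both variables have second moment one, so Cauchy–Schwarz gives
$$
\mathbf E\big|\langle\mathbf a,\mathbf y\rangle^2-g^2\big|\le2\varepsilon. \tag{9}
$$
Also, $\mathbf E[g^2\chi_{\mathbf a}]=\int_0^\infty\Pr(g^2>\tau,\ \chi_{\mathbf a}=1)\,d\tau\le\Gamma(\theta_{\mathbf a})$. Hence $\mathbf E[\langle\mathbf a,\mathbf y\rangle^2\chi_{\mathbf a}]\le\Gamma(\theta_{\mathbf a})+2\varepsilon$.

By Hölder's inequality, the same expectation is at most $C^{1/(1+\beta)}\theta_{\mathbf a}^{\beta/(1+\beta)}\le C\theta_{\mathbf a}^{\beta/2}$. Both bounds are concave and nondecreasing in $\theta_{\mathbf a}$. Summing over the $k$ atoms and dividing by $\mathbf E\|\mathbf y\|^2=d$ proves the lemma. ∎

### C.3 Proofs of Theorem 4.4 and Remark 4.5

Apply Corollary 4.2 with $\varepsilon=1$, and write $k=|X|$. For large $d$, Lemma 4.3 gives
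$$
h(X)\le C\delta_d^{-c}(k/d)^{1-\beta/2}(s/d)^{\beta/2}\le C\delta_d^{-2c+\beta/4}=C\delta_d^{2c}\le\delta_d^{\,c}.
$$

For the remark, let $\mathbf w_t$ be supported on $Z_t$. Its utility satisfies
$$
\|\mathbf y_t\|^2-\|\mathbf y_t-\mathbf A_X\mathbf w_t\|^2\le2\langle\mathbf y_t,\mathbf A_X\mathbf w_t\rangle .
$$
The proof of Lemma 4.3 bounds $\sum_t\sum_{\mathbf a\in Z_t}\langle\mathbf a,\mathbf y_t\rangle^2$ by $C\delta_d^{3c}dT$ without using conditioning. By Cauchy–Schwarz, the total utility is at most $2\sqrt C\,\delta_d^{\,c}dT$. ∎

### C.4 Proof of Theorem 4.6

*Part 1.* In a uniformly random basis, the coordinates of a fixed unit vector are distributed as $\mathbf g/\|\mathbf g\|$, where $\mathbf g$ is standard Gaussian in $\mathbb R^d$. The direction and length of $\mathbf g$ are independent. So the expected explained fraction is $1/d$ times the expected sum of the $s$ largest $g_i^2$.

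That sum equals $\int_0^\infty\min\{s,n_\tau\}\,d\tau$, where $n_\tau=|\{i:g_i^2>\tau\}|$. Since $\operatorname{Var}n_\tau\le de^{-\tau/2}$, we have
$$
\mathbf E\min\{s,n_\tau\}\ge\min\{s,\,d\Pr(g^2>\tau)\}-\sqrt d\,e^{-\tau/4}.
$$
Integrating proves the bound for individual sparsity. The same supports are feasible for average sparsity. Under block sparsity, the best $s$ coordinates of each block carry at least an $s/d$ fraction of its energy.

*Part 2.* Regard the algorithm as a generator, and apply Corollary 4.2 with $\varepsilon'=\varepsilon/8$. For large $d$ we have $\delta_dd\le s$, so the optimum is at least $1-\delta_d$. Under individual or average sparsity, Lemma 4.3 with $k=d$ and $m=1$ bounds the value of the output by $\Gamma(\theta)+\varepsilon/4$. The ratio is therefore below $\Gamma(\theta)+\varepsilon$ for large $d$.

For block sparsity, fix an integer $L\ge32/\varepsilon^2$. From a data set, form an instance with one block for each ordered $L$-tuple of data points. Forming this instance and running the algorithm is again a generator, so Corollary 4.2 applies with $\varepsilon'$.

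If the original data set is compressible, the supports in each block have a union of size at most $L\delta_dd\le s$ for large $d$. The optimum is thus at least $1-\delta_d$.

For an output atom $\mathbf a$, let $\bar Y_{\mathbf a}$ be the average of $\langle\mathbf a,\cdot\rangle^2$ over a random block. By (9) and $\operatorname{Var}g^2=2$,
$$
\mathbf E|\bar Y_{\mathbf a}-1|\le2\varepsilon'+\sqrt{2/L}\le\varepsilon/2.
$$
Let $\chi_{\mathbf a}$ indicate that the block uses $\mathbf a$. Since $\sum_{\mathbf a}\chi_{\mathbf a}\le s$, the output has value at most
$$
\frac1d\sum_{\mathbf a}\mathbf E[\bar Y_{\mathbf a}\chi_{\mathbf a}]\le\theta+\varepsilon/2.
$$
The ratio is therefore below $\theta+\varepsilon$ for large $d$. ∎

## D Online dictionary learning

*Proof of Theorem 5.1.* Suppose that such a player exists. Put $\lambda=\alpha-\Gamma(\theta)>0$, and take an input of Theorem 4.1 with $\varepsilon=\lambda/8$ and large $d$. Isotropy gives $\|\mathbf y_t\|\le dT$.

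Feed the player $T'$ independent samples of $\mathbf y/(dT)$. Each has expected squared norm $v=1/(dT^2)$. The basis $X_i$ is independent of the $i$th sample, so the expected gain in round $i$ is $v\,\mathbf E\,h(X_i)$.

If the data set is compressible, the best fixed basis has expected total gain at least $(1-\delta_d)vT'$. For a sufficiently large $T'=\mathrm{poly}(d,T)$, the regret bound gives
$$
\frac1{T'}\sum_i\mathbf E\,h(X_i)\ge\Gamma(\theta)+\tfrac34\lambda.
$$
Since $h\le1$, with probability at least $\lambda/4$ some $X_i$ satisfies $h(X_i)>\Gamma(\theta)+\lambda/2$.

In the Gaussian case, Lemma 4.3 shows that every orthonormal basis satisfies $h(X)\le\Gamma(\theta)+\lambda/4$. The value of an orthonormal basis can be computed by sorting. A constant number of repetitions therefore distinguishes the two cases with bounded error, contradicting Remark 4.7. ∎
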